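# TIGHT BATCH COMPLEXITY OF MULTI-AGENT REINFORCEMENT LEARNING WHEN ONLY $p$ ACTIONS ARE SEEN AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how many policies a team must deploy to reach $\|\nabla J\|^2\le\epsilon$ in average-reward multi-agent reinforcement learning (MARL) when the joint action is never observed. Existing decentralized actor-critic methods deploy $\mathcal O(\epsilon^{-1})$ policies, which is the optimal gradient complexity for general smooth objectives. We show that $\mathcal O(\epsilon^{-5/6})$ deployments suffice under bounded scores and uniform mixing, and that the exponent $5/6$ is optimal. More generally, if the actions of at most $p$ agents can be seen at any one time step, then the optimal number is $\epsilon^{-\frac12-\frac1{2p+1}+o(1)}$. Thus every additional visible action gives a polynomial saving. Our algorithm trains a joint-action critic from its own prediction errors, without seeing a joint action.

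## 1 INTRODUCTION

**1) Background and Motivations:** The networked actor-critic framework of Zhang et al. (2018) lets every agent observe the joint action. Hairi, Liu & Lu (2022) removed this requirement in the average-reward setting. Their agents run a policy for one batch, average their TD-errors, and correlate the result with their own actions. They reach an $\epsilon$-stationary point, up to the critic's approximation error, in $\mathcal O(\epsilon^{-1})$ batches. This matches the single-agent actor-critic rate, so hiding the joint action appears to be free.

Hiding it is indeed free when estimating one gradient. However, a batch contains more than a gradient. It tells each agent what would happen if that agent alone changed its policy. What it conceals is how simultaneous changes interact. This leads to two questions:

- How many batches are really needed when actions are private?
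- How much is gained if two, three, or $p$ agents can line up their actions?

Each batch requires a new policy to be rolled out across the network, and in the algorithm above each also triggers a communication phase.

**2) Technical Challenges:** For general functions with Lipschitz gradient, $\Omega(\epsilon^{-1})$ gradient evaluations are necessary (Carmon et al., 2020). A faster method must therefore exploit the interactions between agents, which are exactly what it cannot observe. A lower bound faces three other obstacles. Each agent sees the effect of all its own deviations, including distant ones. The reward must be bounded for every joint action. Finally, the policy class must have no easily found stationary points, including the minima and saddles of the bounded objective.

**3) Main Results and Contributions:** Let $\alpha_p=\frac12+\frac1{2p+1}$, so that $\alpha_1=\frac56$, $\alpha_2=\frac7{10}$ and $\alpha_3=\frac9{14}$.

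- We give an actor-critic algorithm that sees $p$ actions at a time and uses $\mathcal O(\epsilon^{-\alpha_p})$ batches of polynomial length. The constant does not depend on the numbers of agents, states, actions or parameters. No Lipschitz condition on the gradient is needed.
- We prove that $\epsilon^{-\alpha_p+o(1)}$ batches are necessary for every $p$. This holds for randomized protocols with unlimited batch length, computation and communication, even when the gradient is Lipschitz.

## 2 RELATED WORK

All stationarity rates below are converted to the criterion $\|\nabla J\|^2\le\epsilon$.

**1) MARL Theory and Algorithms:** Chen et al. (2022) obtained $\mathcal O(\epsilon^{-1})$ batches with private actions in the discounted setting. Lyu et al. (2021) showed that converged centralized and decentralized critics give the same expected gradient. Trust-region surrogates (Schulman et al., 2015) were extended to higher order by Tang et al. (2020), whose likelihood-ratio expansion is the starting point for ours, and to independent learners by Su & Lu (2022). Huang et al. (2022) studied the number of deployments needed for exploration in linear MDPs. Xiong & Singh (2026) reach an $\epsilon$-Nash equilibrium in $\mathcal O(\epsilon^{-3/4})$ communication rounds under a gap assumption. Their agents share joint actions and deploy several policies per round.

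**2) Related Literature in Nonconvex Optimization:** Gradient methods attain $\tilde{\mathcal O}(\epsilon^{-7/8})$ if the Hessian is also Lipschitz, and $\tilde{\mathcal O}(\epsilon^{-5/6})$ if the third derivative is (Carmon et al., 2017). Zhou (2026) proved matching deterministic lower bounds. Our exponent $5/6$ has a different source, since our objective need not be twice differentiable. Methods of order $p$ with Lipschitz $p$-th derivatives have exponent $\frac12+\frac1{2p}$ (Birgin et al., 2017). On that scale, seeing $p$ actions is worth order $p+\frac12$.

We borrow several ideas. Our critic analysis is a perceptron argument (Novikoff, 1962) with a drifting target, akin to bounded deterioration in quasi-Newton methods (Broyden et al., 1973). Jiang et al. (2024) learn a Lipschitz Hessian online and obtain a dimension-dependent rate. Our lower bound builds on the antisymmetric chain of Carmon et al. (2020), and it bounds the reward with the complex Riesz products of Salem & Zygmund (1947).

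Table 1: Batches needed for $\epsilon$-stationarity. Tightness is up to a factor $\epsilon^{o(1)}$.

| Paper | Actions seen together | Regularity | Batches |
|---|---|---|---|
| Hairi et al. (2022); Chen et al. (2022) | 1 | bounded score, Lipschitz $\nabla J$ | $\mathcal O(\epsilon^{-1})$ |
| Carmon et al. (2017), given exact $J,\nabla J$ | 1 | Lipschitz $\nabla J$ and $\nabla^3J$ | $\tilde{\mathcal O}(\epsilon^{-5/6})$ |
| **This paper** | 1 | bounded score | $\mathcal O(\epsilon^{-5/6})$, tight |
| **This paper** | $p$ | bounded score | $\mathcal O(\epsilon^{-\alpha_p})$, tight |

## 3 MULTI-AGENT REINFORCEMENT LEARNING WITH PARTIALLY VISIBLE ACTIONS

### 3.1 SYSTEM MODEL

There are $N$ agents, a finite state space $\mathcal S$, and finite action sets $\mathcal A^i$. In state $s$, the agents independently draw $a^i\sim\pi^i_{\theta^i}(\cdot|s)$, where $\theta^i\in\mathbb R^{m_i}$. The law of the local rewards and the next state depends only on $(s,a)$. We write $P(s'|s,a)$ for the transition kernel, $\bar r$ for the average of the local rewards, and $R(s,a)$ for its mean. The joint policy is $\pi_\theta=\prod_i\pi^i_{\theta^i}$. It induces a transition matrix $P_\theta$ and a mean reward vector $r_\theta$ on $\mathcal S$.

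**Definition 1** ($p$-wise protocol). A protocol knows the policy classes, but not the rewards or transitions. In each *batch* it chooses $\theta$ and runs $\pi_\theta$ for finitely many steps of the continuing trajectory. Before each step it names a set $I$ of at most $p$ agents. It observes the state, all rewards, the next state, and the actions $a^I$. The other actions are not recorded. After its last batch it outputs a parameter. All choices may be adaptive and randomized.

The critic of Hairi et al. (2022) uses no actions, and each local actor update uses one agent's actions. Giving each agent its own segment of the batch makes their algorithm a 1-wise protocol with the same number of batches. For $p=1$, the definition excludes lining up two agents' actions from the same step, whether directly or through prearranged randomness.

### 3.2 TECHNICAL ASSUMPTIONS

**Assumption 1.** All rewards lie in $[0,1]$.

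**Assumption 2.** Each $\pi^i_{\theta^i}(a^i|s)$ is positive and continuously differentiable, and $\|\nabla_{\theta^i}\log\pi^i_{\theta^i}(a^i|s)\|\le1$.

Any other score bound reduces to this one by rescaling $\theta$.

**Assumption 3.** There are known constants $\kappa\ge1$ and $\rho\in(0,1)$ such that every $P_\theta$ has a stationary law $d_\theta$ with $\|P_\theta^t(s,\cdot)-d_\theta\|_{TV}\le\kappa\rho^t$ for all $s,t$.

### 3.3 THE OBJECTIVE FUNCTION

The average reward and the action-value function are
$$J(\theta)=d_\theta r_\theta,\qquad Q_\theta(s,a)=\sum_{t\ge0}\big(\mathbb E_\theta[\bar r_t|s_0=s,a_0=a]-J(\theta)\big).$$
They satisfy $|Q_\theta|\le\bar Q:=1+\kappa/(1-\rho)$. We call $\theta$ *$\epsilon$-stationary* if $\|\nabla J(\theta)\|\le\delta:=\sqrt\epsilon$.

For fixed $\kappa,\rho$, let $T_p(\epsilon)$ be the least number of batches with which a $p$-wise protocol finds such a point with probability $2/3$ on every instance satisfying Assumptions 1–3.

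### 3.4 VISIBLE AND HIDDEN PARTS OF THE OBJECTIVE

Set
$$\eta=\epsilon^{1/(2p+1)},\qquad H=2+\lceil(p+2)\log_{1/\rho}(1/\eta)\rceil,\qquad\Gamma=2(5\eta)^{p+1}.$$
Let $\mathcal B_\theta$ be the closed ball of radius $\eta$ around a base point $\theta$. For $\theta'\in\mathcal B_\theta$, define
$$h^i(s,a)=\frac{\pi^i_{\theta'^i}(a^i|s)}{\pi^i_{\theta^i}(a^i|s)}-1,\qquad\phi_{\theta'}=e_{p+1}(h^1,\dots,h^N),$$
where $e_k$ is the elementary symmetric polynomial of degree $k$.

On a stationary trajectory of $\pi_\theta$, put $h_Z=\prod_{(t,i)\in Z}h^i(s_t,a_t)$ for $Z\subseteq[H]\times[N]$. Call $Z$ *visible* if $|Z|\le p+1$ and at most $p$ of its elements share the same time. Define
$$U_\theta(\theta')=\sum_{Z\text{ visible}}\mathbb E_\theta[\bar r_Hh_Z],\qquad\langle f,g\rangle_\theta=\sum_{s,a}d_\theta(s)\pi_\theta(a|s)f(s,a)g(s,a).$$
Lemma 3 shows that $J(\theta')=U_\theta(\theta')+\langle Q_\theta,\phi_{\theta'}\rangle_\theta+\tilde{\mathcal O}(\eta^{p+2})$. One batch estimates the first term. The second term is hidden, but it is linear in the single bounded function $Q_\theta$.

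## 4 A TRUST-REGION ACTOR-CRITIC ALGORITHM

**Algorithm 1: Deploy$(\theta)$**

1. For each set $I$ of $\min(p,N)$ agents, run $\pi_\theta$ for $B$ steps while observing $I$. Replace each $\bar r$ by a $\{0,1\}$-valued coin with mean $\bar r$. Let $\hat\mu_I$ be the empirical law of $(s,a^I,\text{coin},s')$.
2. For each visible $Z$, fix such sets $I_1,\dots,I_H$ with $i\in I_t$ whenever $(t,i)\in Z$. Consider the path law that draws step 1 from $\hat\mu_{I_1}$ and step $t$ from $\hat\mu_{I_t}$ conditioned on the current state, with arbitrary conditional laws at unvisited states. Use it to estimate $\mathbb E_\theta[\bar r_Hh_Z]$.
3. Return the sum $\hat U_\theta(\cdot)$ of these estimates, the state marginal $\hat d_\theta$ of one $\hat\mu_I$, the value $\hat J_\theta=\hat U_\theta(\theta)$, and the gradient $\hat g_\theta=\nabla\hat U_\theta(\theta)$.

**1) The Critic Step:** The critic is a function $W(s,a)$ of the state and the joint action. It stands in for $Q_\theta$ in the model
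$$\tilde J(\theta')=\hat U_\theta(\theta')+\sum_{s,a}\hat d_\theta(s)\pi_\theta(a|s)W(s,a)\phi_{\theta'}(s,a).\tag{1}$$
The sum over $a$ is computed from the known policies. Whenever the model mispredicts a value or a slope, the error identifies a function correlated with $Q_\theta-W$. We move $W$ along that function.

**2) The Actor Step:** The actor maximizes a penalized version of (1) and deploys the result. It keeps the new policy only if the measured reward improves enough.

**Algorithm 2: Actor-critic with an unobserved joint action**

Start from any $\theta$, set $W=0$, and call Deploy$(\theta)$. Then repeat:

1. Let $\theta^+$ maximize $\tilde J(\theta')-\frac\delta2\|\theta'-\theta\|$ over $\mathcal B_\theta$. Call Deploy$(\theta^+)$.
2. If $\|\hat g_{\theta^+}\|\le0.9\delta$, output $\theta^+$ and stop.
3. **Actor step.** If $\hat J_{\theta^+}\ge\hat J_\theta+\delta\eta/4$, set $\theta\leftarrow\theta^+$ and keep its estimates.
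4. **Critic step.** Otherwise, let $v=\hat g_{\theta^+}/\|\hat g_{\theta^+}\|$ and set
$$f=\begin{cases}-\phi_{\theta^+}&\text{if }\|\theta^+-\theta\|=\eta,\\ \eta\,\partial_v\phi_{\theta'}|_{\theta'=\theta^+}&\text{otherwise,}\end{cases}\qquad W\leftarrow\operatorname{clip}_{[-\bar Q,\bar Q]}\Big(W+\frac{\delta\eta}{5\Gamma^2}f\Big).$$

## 5 THEORETICAL CONVERGENCE ANALYSIS

We state the two main results here and prove them in the appendix.

### 5.1 CONVERGENCE ANALYSIS FOR ALGORITHM 2

**Theorem 1** (Upper bound). *Let Assumptions 1–3 hold and let $p\ge1$. There are constants $C,\epsilon_0>0$, depending only on $p,\kappa,\rho$, with the following property. For $\epsilon\le\epsilon_0$ and $\beta\in(0,1)$, with probability at least $1-\beta$, Algorithm 2 outputs an $\epsilon$-stationary point within $C\epsilon^{-\alpha_p}$ batches. For fixed $p,\kappa,\rho$, the required batch length is polynomial in $N$, $|\mathcal S|$, $\max_i|\mathcal A^i|$, $1/\epsilon$ and $1/\beta$.*

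The exponent comes from a balance. There are $\mathcal O(1/(\delta\eta))$ actor steps, and each raises the critic's squared error by $\mathcal O(\eta)$. Each critic step lowers that error by $\Omega(\delta^2/\eta^{2p})$. The two amounts agree when $\eta^{2p+1}=\epsilon$.

For $p=1$, the algorithm runs on any connected network without transmitting an action sequence. After a batch, the agents flood their rewards and then their tables $\hat\mu_{\{i\}}$, and all perform the same update. This takes $\mathcal O(\text{diameter}\cdot\epsilon^{-5/6})$ communication rounds, compared with $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ in Hairi et al. (2022). In exchange, our method uses more samples and longer messages, and it makes the policy classes and tables common knowledge. We make no claim of computational efficiency.

### 5.2 A MATCHING LOWER BOUND

**Theorem 2** (Lower bound). *Fix integers $p,\nu\ge1$ and a real $\gamma>0$. For every sufficiently small $\epsilon$, there are a policy class and a distribution over single-state MDPs such that:*

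*(a) Rewards lie in $\{0,1\}$, the derivatives of each $\log\pi^i$ of orders $1,\dots,\nu$ have norm at most 1, and $\nabla J$ is 2-Lipschitz. The numbers $N$ and $|\mathcal A^i|$ are polynomial in $1/\epsilon$.*

*(b) Every $p$-wise protocol with at most $\epsilon^{-\frac12-\frac1{2\nu(p+1)-1}+\gamma}$ batches outputs an $\epsilon$-stationary point with probability at most $1/10$.*

*(c) The agents split into $2p+1$ teams so that (b) still holds if each batch reveals the exact law of $(a^I,\bar r)$ for every union $I$ of $p$ teams.*

Taking $\nu=1$ answers both questions of Section 1.

**Corollary 1.** *For every fixed $p\ge1$, we have $T_p(\epsilon)=\epsilon^{-\frac12-\frac1{2p+1}+o(1)}$.*

In the hard instance, $N$ and the norm of the joint score grow with $1/\epsilon$. By (c), however, $2p+1$ agents suffice if each controls many independent action components and Assumption 2 is imposed per component. Theorem 1 covers that case by treating components as agents.

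For $\nu\ge2$ our bounds do not match. They still show that the exponent exceeds $1/2$ for every $p$ and tends to $1/2$ as $p$ grows.

## 6 CONCLUSION AND DISCUSSION

We found the exact exponent of the batch complexity of cooperative MARL for every number of simultaneously visible actions. With private actions, the usual rate $\epsilon^{-1}$ improves to $\epsilon^{-5/6}$, and no smaller exponent is possible. Our lower bound counts deployed policies. It does not limit the communication rounds of methods that deploy many policies between messages. The exact exponents for Lipschitz scores, and for a joint score bounded by a constant, remain open.

## A APPENDIX

Throughout, $\epsilon$ is sufficiently small. The positive constants $C,c$ may change from line to line. They depend only on $p,\kappa,\rho$ in A.1–A.2, and only on $p,\nu,\gamma$ in A.3–A.5.

### A.1 SUPPORTING LEMMAS FOR THEOREM 1

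Matrices carry the maximum absolute row-sum norm, and $v$ denotes a unit vector. For a function $F$ on $\mathcal B_\theta$, let
$$\|F\|_{\mathcal B}=\max_{\theta'\in\mathcal B_\theta}\max\{|F(\theta')|,\ \eta\|\nabla F(\theta')\|\}.$$

**Lemma 1.** *The map $\theta\mapsto d_\theta\pi_\theta$ is $C$-Lipschitz into $\ell_1$, and $\theta\mapsto Q_\theta$ is $C$-Lipschitz into $\ell_\infty$. For any fixed state law $\mu$, the function $\theta\mapsto\mu P_\theta^{H-1}r_\theta-J(\theta)$ and its gradient are bounded by $CH\rho^H$.*

*Proof.* Given $s$, the agents' scores are independent and centered. Hence
$$\sum_a|\partial_v\pi_\theta(a|s)|\le\Big(\sum_i\mathbb E\langle\nabla\log\pi^i,v^i\rangle^2\Big)^{1/2}\le1.$$
So $\|\partial_vP_\theta\|\le1$ and $\|\partial_vr_\theta\|_\infty\le1$.

Put $E=P_\theta-\mathbf 1d_\theta$ and $Y=(I-E)^{-1}$. Then $\|E^t\|\le2\kappa\rho^t$ and $\|Y\|\le C$. The Lipschitz claims follow from the identities
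$$\partial_vd_\theta=d_\theta(\partial_vP_\theta)Y,\qquad\partial_vY=Y(\partial_vE)Y,$$
$$Q_\theta(s,a)=R(s,a)-J+P(\cdot|s,a)\,Y(r_\theta-J\mathbf 1).$$
The function in the last claim equals $\mu E^{H-1}r_\theta$. Its derivative has $H$ terms, each at most $C\rho^H$. ∎

**Lemma 2.** *Let $S_k=\sum_{|Z|=k}h_Z$. Under $\pi_\theta$, from any initial state, both $S_k$ and $\eta\,\partial_vS_k$ have $L^2$ norm at most $2(5\eta\sqrt H)^k$ for all $\theta'\in\mathcal B_\theta$. In every state, $\phi_{\theta'}$ and $\eta\,\partial_v\phi_{\theta'}$ have $L^2(\pi_\theta)$ norm at most $\Gamma$.*

*Proof.* Assumption 2 and $\eta\le1$ give $|h^i|\le2\|\theta'^i-\theta^i\|$ and $|\partial_vh^i|\le3\|v^i\|$. For complex $\omega$ with $|\omega|\le1$, put $g^i=h^i+\omega\eta\,\partial_vh^i$. Given the state, the $g^i$ are independent and centered, and $\sum_i\sup|g^i|^2\le25\eta^2$. Conditioning backward in time gives, for complex $z$,
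$$\mathbb E_\theta\Big|\prod_{t,i}\big(1+zg^i(s_t,a_t)\big)\Big|^2\le\exp(25H\eta^2|z|^2).$$
The coefficients of $z^k$ and $z^k\omega$ in this product are $S_k$ and $\eta\,\partial_vS_k$. Apply Cauchy's formula on $|\omega|=1$ and $|z|=1/(5\eta\sqrt H)$, followed by Minkowski's inequality and $\sqrt e<2$. The last claim is the same argument with horizon 1 and $k=p+1$. ∎

**Lemma 3.** $\|J-U_\theta-\langle Q_\theta,\phi\rangle_\theta\|_{\mathcal B}\le C(\eta\sqrt H)^{p+2}\le\delta\eta/200$.

*Proof.* By a change of measure,
$$d_\theta P_{\theta'}^{H-1}r_{\theta'}=\sum_Z\mathbb E_\theta[\bar r_Hh_Z].$$
By Lemma 1, the left side is within $CH\rho^H$ of $J$ in $\|\cdot\|_{\mathcal B}$. We split the right side into three parts.

The visible sets give $U_\theta$. The sets with $|Z|\ge p+2$ contribute at most $C(\eta\sqrt H)^{p+2}$ by Lemma 2. The remaining sets consist of $p+1$ agents at a single time, and they contribute $\sum_{t=1}^H\mathbb E_\theta[\bar r_H\phi_{\theta'}(s_t,a_t)]$.

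Since $\phi_{\theta'}$ is centered, this last sum is its inner product with the first $H$ terms of the series defining $Q_\theta$. By Lemma 2, it is within $C\rho^H$ of $\langle Q_\theta,\phi\rangle_\theta$.

Finally, $\rho^H\le\eta^{p+2}$, $H=\mathcal O(\log(1/\eta))$, and $\delta\eta=\eta^{p+3/2}$. ∎

**Lemma 4.** *Let $\mu_I$ be the stationary law of $(s,a^I,\mathrm{coin},s')$. From any starting state,*
$$\mathbb E\|\hat\mu_I-\mu_I\|_1\le C|\mathcal S|^2\max_i|\mathcal A^i|^p/\sqrt B.$$
*If $\|\hat\mu_I-\mu_I\|_1\le\zeta$ for all $I$, then $\|\hat U_\theta-U_\theta\|_{\mathcal B}\le2H(HN+1)^{p+1}\zeta$.*

*Proof.* Take the indicator of one cell minus its stationary probability. Its conditional mean $t\ge1$ steps ahead has absolute value at most $\kappa\rho^{t-1}$. Its average over $B$ steps therefore has second moment at most $C/B$. Summing over cells proves the first claim.

For the second claim, replace the factors of the true path law by empirical ones, from last to first. At each replacement the current state has law $d_\theta$. So the path law changes in $\ell_1$ by at most $2\zeta$, because
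$$\sum_sd_\theta(s)\|\hat\mu_I(\cdot|s)-\mu_I(\cdot|s)\|_1\le2\zeta.$$
There are at most $(HN+1)^{p+1}$ visible sets. Each satisfies $|h_Z|\le1$ and $|\eta\,\partial_vh_Z|\le3(p+1)\eta\le1$. ∎

### A.2 PROOF OF THEOREM 1

Let $T=\lceil C_1/(\delta\eta)\rceil$, where the constant $C_1$ is fixed at the end. Put
$$\xi=\frac{\delta\eta}{100},\qquad\zeta=\frac{\delta\eta}{400\bar QH(HN+1)^{p+1}},\qquad B=\Big\lceil\Big(\frac{CTN^p|\mathcal S|^2\max_i|\mathcal A^i|^p}{\beta\zeta}\Big)^2\Big\rceil.$$
By Lemma 4, Markov's inequality and a union bound, all tables in the first $T$ batches are $\zeta$-accurate with probability at least $1-\beta$. We work on this event. Lemmas 2–4 give
$$\|J-\hat U_\theta-\langle Q_\theta,\phi\rangle_\theta\|_{\mathcal B}\le\xi,\qquad\|J-\tilde J-\langle Q_\theta-W,\phi\rangle_\theta\|_{\mathcal B}\le2\xi.\tag{2}$$
Both $\phi_{\theta'}$ and its gradient vanish at $\theta'=\theta$. Hence every deployed point satisfies
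$$|\hat J_\theta-J(\theta)|\le\xi,\qquad\|\hat g_\theta-\nabla J(\theta)\|\le\delta/100.$$
In particular, any output is $\epsilon$-stationary. To count the steps, consider the potential $\Psi=\|Q_\theta-W\|_\theta^2\in[0,4\bar Q^2]$.

*Actor steps.* Each raises $\hat J_\theta\in[0,1]$ by at least $\delta\eta/4$, so there are at most $4/(\delta\eta)$ of them. By Lemma 1 and $|W|\le\bar Q$, each raises $\Psi$ by at most $C\eta$.

*Critic steps.* We claim that
$$\langle Q_\theta-W,f\rangle_\theta\ge\delta\eta/5.\tag{3}$$
Suppose first that $\theta^+$ is on the boundary of $\mathcal B_\theta$. Optimality gives $\tilde J(\theta^+)\ge\hat J_\theta+\delta\eta/2$, and rejection gives $J(\theta^+)\le\hat J_\theta+\delta\eta/4+\xi$. By (2), the left side of (3) is at least $\delta\eta/4-3\xi$.

Suppose instead that $\theta^+$ is interior. Optimality gives $\|\nabla\tilde J(\theta^+)\|\le\delta/2$. Since the algorithm did not stop, $\partial_vJ(\theta^+)\ge0.89\delta$. By (2), the left side of (3) is at least $0.39\delta\eta-2\xi$. This proves (3).

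By Lemma 2, $\|f\|_\theta\le\Gamma$. Clipping does not increase $|Q_\theta-W|$ anywhere. Expanding the square, we find that each critic step lowers $\Psi$ by at least
$$\frac{(\delta\eta)^2}{25\Gamma^2}=\frac{\eta}{100\cdot25^{p+1}}=c\eta.$$
The number of critic steps is therefore at most $(4\bar Q^2+4C/\delta)/(c\eta)=\mathcal O(1/(\delta\eta))$. For large enough $C_1$, the algorithm stops within $T=\mathcal O(\epsilon^{-\alpha_p})$ batches. ∎

### A.3 THE CONSTRUCTION FOR THEOREM 2

The instance is a chain of groups of agents. When $p+1$ members of a group hold its secret key, the reward pulls them toward the next key, which the next group copies. Requiring $p+1$ members hides the pull from any $p$ observers. Using $2p+1$ members lets a majority argument handle minima and saddles. The chain has $M$ stages of $K$ links, and at most one stage is paid at each time step.

**Parameters.** Let $q=\nu(p+1)$, and let $D$ be a large integer depending on $p,\nu,\gamma$. Set
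$$L=2\lceil\delta^{-5/D}\rceil,\qquad\sigma=\delta L^2,\qquad K=\lfloor(\delta L^{q+5})^{-2/(2q-1)}\rfloor,\qquad M=\lfloor(\delta L^{q+8})^{-1}\rfloor.$$
Note that $K\le\delta^{-2/3}$. For large $D$, as $\epsilon\to0$ we have $K,L,M\to\infty$, $\log M=o(L)$, $\delta L^9K\to0$, and
$$\epsilon^{-\frac12-\frac1{2q-1}+\gamma}<MK\le\delta^{-5/3}.\tag{4}$$
Stage $m\in[M]$ consists of the indices $(m-1)K\le k<mK$. Define the scales
$$\ell_k=\max\{1/K,\ 2^{-\operatorname{dist}(k,K\mathbb Z)}\}.$$
Then $\ell_{mK}=1$, consecutive scales differ by a factor of at most 2, and the scales in a stage sum to at most 4.

**Agents and keys.** Let $n=2p+1$ and $\mathcal I=[n]\times[2D]$. Group $k\in\{0,\dots,MK\}$ consists of the *chain agents* $(k,j)$ with $j\in[n]$. Agent $(k,j)$ owns input angles $y_{k,j,\iota}$ for all $\iota\in\mathcal I$, and output angles $x_{k,\iota}$ for $\iota\in\{j\}\times[2D]$. Its parameter is $\ell_k$ times its vector of angles.

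There are also $M$ *switch agents*. The $m$-th has one angle $z_m$ and parameter $Lz_m$. Team $j$ consists of all agents $(k,j)$, and the switch agents join team 1.

Let $\Lambda=\{2\pi l/L:0\le l<L\}$. The *keys* $u_0,\dots,u_{MK-1}$ are independent and uniform on $\Lambda^{\mathcal I}$.

**Gates.** Let $b$ be the smooth $2\pi$-periodic function equal to $\exp\big(1-1/(1-(Ly/\pi)^2)\big)$ for $|y|<\pi/L$ and to zero elsewhere on $[-\pi,\pi]$. Direct calculation gives:

- (B1) $b'(y)$ is zero or has the sign of $-\sin y$.
- (B2) $|b'|\ge Lb/\pi$ wherever $b\le1/2$.
- (B3) $b(y)\ge1/2$ for $|y|\le1/L$.
- (B4) For each $y$, at most one $u\in\Lambda$ has $b(y-u)>0$.

For $k\ge1$, define
$$b^+_{k,j,\iota}=b(y_{k,j,\iota}-u_{k-1,\iota}),\qquad b^-_{k,j,\iota}=b(y_{k,j,\iota}-u_{k-1,\iota}-\pi),\qquad B^\pm_{k,j}=e_D\big((b^\pm_{k,j,\iota})_{\iota\in\mathcal I}\big).$$
For group 0, put $B^+_{0,j}=1$ and $B^-_{0,j}=0$. Let $G_k^\pm=e_{p+1}(B^\pm_{k,1},\dots,B^\pm_{k,n})$ and $G_k=G_k^++G_k^-$. Let $G^\pm_{k,j}$ be the sum of those terms of $G_k^\pm$ that contain $B^\pm_{k,j}$.

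**Objective.** Write $c_{k,\iota}=\cos(x_{k,\iota}-u_{k,\iota}/2)$. For $0\le k<MK$ and $m\in[M]$, define
$$f_k=L^2\sum_{\iota=(j,l)\in\mathcal I}\big[G^+_{k,j}(1+c_{k,\iota})-G^-_{k,j}(1-c_{k,\iota})\big]+\sum_{j\in[n],\,\iota\in\mathcal I}\cos(y_{k+1,j,\iota}-2x_{k,\iota}),$$
$$t_m=L^5\big[G^+_{mK}(2+\cos z_m)-G^-_{mK}(2-\cos z_m)\big]+L^4\sin z_m.$$
We call the terms that contain a $G$ *gate terms*, and the terms of the last sum in $f_k$ *copy terms*.

Fix a smooth periodic $\chi:\mathbb R\to[0,1]$ with $\chi=0$ where $|\cos z|\le\frac12$ and $\chi=1$ where $|\sin z|\le\frac12$. Put
$$\tau(z)=\tfrac12M^{-\chi(z)},\qquad g_m=\tau(z_m)\prod_{l<m}(1-\tau(z_l)).$$
For a real sequence $X=(X_k)$, let
$$\mathcal R_m(X)=\operatorname{Im}\prod_{k\text{ even}}(1+\mathrm iX_k)+\operatorname{Im}\prod_{k\text{ odd}}(1+\mathrm iX_k),$$
where both products run over stage $m$. Our objective will be $J=\frac12+\frac1{10}\Phi$, where
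$$\Phi=\sum_mg_mF_m+\sigma\sum_mt_m,\qquad F_m=\mathcal R_m\big((\sigma\ell_kf_k)_k\big).$$

Within a stage, $\sum_k|\sigma\ell_kf_k|\le C\sigma L^2\le1/4$. So every product of factors $1+\mathrm i\sigma\ell_kf_k$ from one stage is within $1/2$ of 1. For $k$ in stage $m$, it follows that
$$|F_m|\le C\sigma L^2,\qquad w_k:=\frac{\partial\Phi}{\partial f_k}\in\Big[\tfrac12g_m\sigma\ell_k,\ \tfrac32g_m\sigma\ell_k\Big].\tag{5}$$

**Policies.** The *dictionary* $\mathcal D$ of a chain agent consists of the functions
$$\varphi=\varphi_0\prod_{\iota\in\mathcal J}b(y_\iota-v_\iota),\qquad\mathcal J\subseteq\mathcal I,\quad|\mathcal J|\in\{0,D\},\quad v\in\Lambda^{\mathcal J}.$$
Here $\varphi_0$ is 1, or the sine or cosine of one of the agent's angles or of twice that angle. The dictionary has size at most $CL^D$ and does not depend on the keys.

The agent's action set $\mathcal A$ is the smallest Boolean cube with more than $|\mathcal D|$ points. Assign distinct nonconstant parity functions $\xi_\varphi:\mathcal A\to\{\pm1\}$ to the elements of $\mathcal D$. In group $k$, set
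$$\pi(a)=\frac1{|\mathcal A|}\Big(1+\lambda_k\sum_{\varphi\in\mathcal D}\varphi\,\xi_\varphi(a)\Big),\qquad\lambda_k=c_0(\ell_k/L)^\nu,$$
where $c_0>0$ is a small constant. Orthogonality of parities gives
$$\mathbb E[\xi_\varphi/\lambda_k]=\varphi.\tag{6}$$
A switch agent's action has three independent components. One is a flag, raised with probability $\tau(z_m)$. The other two are signs with means $\frac12\cos z_m$ and $\frac12\sin z_m$.

**Rewards.** Expand the polynomials and cosines in $f_k$. Since $L$ is even, $\Lambda$ is invariant under adding $\pi$ modulo $2\pi$. So $f_k$ becomes a sum of at most $C$ products of dictionary functions of distinct agents, with coefficients of size at most $CL^2$. Each gate term involves exactly $p+1$ agents of group $k$, because $x_{k,(j,l)}$ belongs to agent $(k,j)$, which already appears in $G^\pm_{k,j}$. Each copy term involves two agents.

In $\sigma\ell_kf_k$, replace every dictionary function by its estimator from (6), and call the result $X_k$. Form $Z_m$ from $\sigma t_m$ in the same way, also replacing $\cos z_m$ and $\sin z_m$ by twice the switch signs. Let $m^*$ be the first stage whose flag is raised, and define
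$$R(a)=\frac12+\frac1{10}\Big(\mathcal R_{m^*}(X)+\sum_mZ_m\Big).$$
The term $\mathcal R_{m^*}$ is zero if no flag is raised. All agents receive the same Bernoulli reward with mean $R(a)$.

### A.4 SUPPORTING LEMMAS FOR THEOREM 2

**Lemma 5.** *The instance is well defined, has $J=\frac12+\frac1{10}\Phi$, and satisfies Theorem 2(a).*

*Proof. Policies.* By (B4), at each point at most $C$ dictionary functions have a nonzero value or derivative. For $0\le j\le\nu$, the $j$-th parameter derivative of $\lambda_k\sum_\varphi\varphi\,\xi_\varphi$ is thus at most $C\lambda_k(L/\ell_k)^j\le Cc_0$. For small $c_0$, the policy is positive and the derivatives of its logarithm up to order $\nu$ are at most 1. For a switch agent, the $j$-th such derivative is at most $C((\log M)/L)^j\le1$.

*Bounded rewards.* Pointwise, we have
$$|X_k|\le C\sigma\ell_kL^2\lambda_k^{-(p+1)}\le C\delta L^{q+4}K^{q-1},\qquad|Z_m|\le C\delta L^{q+7}.$$
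Hence $\sum_kX_k^2\le CL^{-2}\le1$ in each stage, and $\sum_m|Z_m|\le C/L\le1$. Since $|1+\mathrm iX_k|\le e^{X_k^2/2}$, we get $|\mathcal R_m(X)|\le2\sqrt e<4$. So $R\in[0,1]$.

*Mean reward.* The variable $X_k$ depends only on groups $k$ and $k+1$. The factors of each product in $\mathcal R_m(X)$ are therefore independent, and (6) gives $\mathbb E\mathcal R_m(X)=F_m$. The flags are independent of $X$, and $\Pr(m^*=m)=g_m$. Also $\mathbb EZ_m=\sigma t_m$. This gives the formula for $J$.

*Lipschitz gradient.* For a unit vector $v$, let $\psi_i=\langle\nabla\log\pi^i,v^i\rangle$. The off-diagonal blocks of the Hessian contribute $\mathbb E[R\sum_{i\ne j}\psi_i\psi_j]$ to $v^\top\nabla^2J\,v$. By orthogonality, this is at most $\sqrt2$ in absolute value.

As a function of one agent in group $k$, $\Phi$ is affine in $f_{k-1}$, $f_k$ and the relevant $t_m$, with coefficients independent of that agent. By (5), its diagonal block is at most $C(\sigma L^4/\ell_k+\sigma L^7)\le C\delta L^9K$. A switch agent's block is at most $C\sigma L^5$. Both bounds tend to zero, so $\|\nabla^2J\|\le2$. ∎

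We say that $\theta$ *touches* $u_k$ if $B^\pm_{k+1,j}>0$ for some $j$ and some sign.

**Lemma 6.** *Every $\epsilon$-stationary point touches the last key $u_{MK-1}$.*

*Proof.* At such a point, the derivative of $\Phi$ has absolute value at most $10\delta\ell_k$ in each angle of group $k$, and at most $10\delta L$ in each $z_m$.

For $k\ge1$, each $G_k^\pm$ is a sum of at most $C$ multilinear monomials in the bumps $b^\pm_{k,j,\iota}$. Call group $k$ *open* if one of these monomials has all its factors at least $1/2$. Group 0 is open by convention. An open group has $G_k\ge c$, and has $G^+_{k,j}+G^-_{k,j}\ge c$ for some $j$.

Consider an input angle $y=y_{k,j,\iota}$ with $k\ge1$, and write $x=x_{k-1,\iota}$ and $u=u_{k-1,\iota}$. Then
$$\partial_y\Phi=-w_{k-1}\sin(y-2x)+A^+\partial_yb^+-A^-\partial_yb^-,\qquad A^\pm:=\pm\frac{\partial\Phi}{\partial b^\pm}.\tag{7}$$
We have $A^\pm\ge0$ by (5) and the form of the gate terms. If $k=mK$, then moreover $A^\pm\ge\sigma L^5\,\partial G_k^\pm/\partial b^\pm$. By (B1), each of $A^+\partial_yb^+$ and $-A^-\partial_yb^-$ is zero or has the sign of $-\sin(y-u)$.

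*Step 1: if $G_{mK}>1/(4L)$, then group $mK$ is open.* Some monomial is at least $c/L$. Suppose that one of its factors is below $1/2$. For the corresponding angle, (7) and (B2) give
$$|\partial_y\Phi|\ge\sigma L^5\cdot\frac cL\cdot\frac L\pi-2\sigma>10\delta,$$
which is a contradiction.

*Step 2: the switches.* The sum $\sum_lg_lF_l$ is affine in $\tau(z_m)$, with slope at most $2\max_l|F_l|\le C\sigma L^2$ in absolute value. Also $|\tau'|\le L$. Dividing the bound on $\partial_{z_m}\Phi$ by $\sigma L^4$ gives
$$|\cos z_m-LG_{mK}\sin z_m|\le C/L.$$
If group $mK$ is open, this forces $|\sin z_m|\le1/2$, so $\tau(z_m)=1/(2M)$. If $G_{mK}\le1/(4L)$, it forces $|\cos z_m|\le1/2$, so $\tau(z_m)=1/2$.

*Step 3: if $k$ is in stage $m$, $g_m\ge1/4$, and group $k$ is open, then group $k+1$ is open.* By (5), $w_k\ge\sigma\ell_k/8$. Choose $j$ with $G^+_{k,j}+G^-_{k,j}\ge c$. Fix $\iota\in\{j\}\times[2D]$, and write $x=x_{k,\iota}$ and $u=u_{k,\iota}$.

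The angle $x$ appears only in $f_k$, so $|\partial_xf_k|\le80/L^2$. The gate terms contribute $-L^2(G^+_{k,j}+G^-_{k,j})\sin(x-u/2)$ to this derivative, and the copy terms contribute at most $2n$ in absolute value. Hence $|\sin(x-u/2)|\le C/L^2$. Thus $2x$ is within $C/L^2$ of $u$ modulo $2\pi$.

Now let $y=y_{k+1,j',\iota}$ for any $j'$. By the sign property of (7),
$$20\delta\ell_k\ge|\partial_y\Phi|\ge w_k\big(|\sin(y-u)|-C/L^2\big).$$
So $|\sin(y-u)|\le C/L^2$. By (B3), one of $b^\pm_{k+1,j',\iota}$ is at least $1/2$.

This holds for $2D$ indices $\iota$, so each agent of group $k+1$ has $D$ such bumps with a common sign. Among the $2p+1$ agents, $p+1$ share that sign. Hence group $k+1$ is open.

*Conclusion.* Suppose that $G_{mK}\le1/(4L)$ for some $m\ge1$, and take the least such $m$. By Step 1, groups $0,K,\dots,(m-1)K$ are open. By Step 2,
$$g_m\ge\tfrac12\big(1-\tfrac1{2M}\big)^M\ge\tfrac14.$$
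Applying Step 3 along stage $m$ shows that group $mK$ is open. Then $G_{mK}\ge c>1/(4L)$, a contradiction. So $G_{MK}>1/(4L)$, which implies that $\theta$ touches $u_{MK-1}$. ∎

Let $R_t$ be the reward obtained by deleting the gate terms of all groups $k>t$ from the variables $X_k$ and $Z_m$. It depends only on $u_0,\dots,u_t$. It lies in $[0,1]$ by the bounds in Lemma 5.

**Lemma 7.** *Suppose that $\theta$ touches no $u_k$ with $k\ge t$, and that $I$ contains at most $p$ agents of each group. Then $\mathbb E_\theta[R\,|\,a^I]=\mathbb E_\theta[R_t\,|\,a^I]$.*

*Proof.* A deleted term contains factors $\xi_\varphi/\lambda_k$ from $p+1$ distinct agents of a group $k>t$. Each such $\varphi$ has a monomial of the corresponding $B^\pm_{k,j}$ as a factor. It therefore vanishes at $\theta$, because $u_{k-1}$ is not touched. At least one of these agents lies outside $I$. By (6) and independence, the term has conditional mean zero.

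So deletion changes neither $\mathbb E_\theta[X_k|a^I]$ nor $\mathbb E_\theta[Z_m|a^I]$. The agents remain independent given $a^I$, so
$$\mathbb E_\theta[\mathcal R_m(X)\,|\,a^I]=\mathcal R_m\big(\mathbb E_\theta[X\,|\,a^I]\big).$$
The flags also remain independent of $X$, and the claim follows. ∎

### A.5 PROOF OF THEOREM 2

Part (a) is Lemma 5. With a single state, a protocol that knows the exact laws can simulate its own samples. It therefore suffices to prove (c).

Let the protocol deploy $\theta_0,\dots,\theta_{T-1}$ and output $\theta_T$. By (4), $T\le MK-1$. Consider an auxiliary run with the same internal randomness, in which batch $t$ is answered using $R_t$ in place of $R$.

The policy class does not depend on the keys. Hence, in the auxiliary run, $\theta_t$ is independent of $(u_k)_{k\ge t}$. By (B4), a fixed point touches a uniformly random key with probability at most $2n\binom{2nD}{D}L^{-D}$. A union bound and (4) give
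$$\Pr\big(\theta_t\text{ touches }u_k\text{ for some }t\le T\text{ and }k\ge t\big)\le C(MK)^2L^{-D}\le C\delta^{5/3}\le\tfrac1{10}.$$

A union of $p$ teams contains $p$ agents of each group. Outside the event above, Lemma 7 and induction on $t$ therefore show that the real and auxiliary runs coincide. The output then does not touch $u_{MK-1}$. By Lemma 6, it is not $\epsilon$-stationary. ∎
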